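\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\divu}{\operatorname{div}^u}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\inte}{\operatorname{int}}

\title[Statistical control with one actuator]{Controlling the statistics of hyperbolic systems with a single actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
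We consider a mixing hyperbolic attractor of a smooth diffeomorphism on which one can act only through one scalar parameter, chosen as a function of the current state. We ask which long-time averages can be changed, and how far.

Assume that Kalman's rank condition holds along one orbit of the attractor. We prove that the linear response of a $C^3$ observable vanishes for all feedbacks exactly when, to first order on the attractor, the observable is a constant plus the increment of a function that the actuator does not change. In particular, the average can be moved whenever the asymptotic variance is positive. We then go beyond the linear regime. Given finitely many observables, consider the set of their averages over all invariant measures. Every interior point of this set is the physical average of the controlled system, for a smooth feedback of arbitrarily small amplitude (its derivative is not small). The controlled attractor is still uniformly hyperbolic and conjugate to the original one. No point outside the set can be reached in this way.

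For a $C^\infty$-generic attractor, in any dimension, we show that the rank condition holds for every actuator that does not vanish identically on the attractor, however small its support.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature review}\hfill\vspace{0.1in}

The physical measure of a hyperbolic attractor depends differentiably on the dynamics \cite{Rue,Jia}. One would like to use this derivative, the linear response, to steer the statistics of a chaotic system. Galatolo and Ni \cite{GN} characterize and compute the infinitesimal perturbation that most increases the average of a given observable. Froyland and Phalempin \cite{FP} treat the same problem for Anosov maps by transfer operators. In both works the optimizer is unique provided that the response operator is not null on the feasible perturbations.

It is stressed in \cite{GN} that the feasible perturbations of a high-dimensional system are usually few: one may have access to one parameter, or to one coordinate. For such a system the proviso is a serious question. The response is a sum of a shadowing and an unstable contribution, which could vanish or cancel each other. Moreover, a nonzero derivative does not say how far the averages can be moved. These are the two questions of the present paper.

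The problem of producing a prescribed response is known as the linear request problem. It was solved for expanding circle maps by Galatolo and Pollicott \cite{GP}, and for smooth invariant measures by Kloeckner \cite{Klo}, who uses conjugacies. Bollt \cite{Bol} approximates a target density by modifying the map. In these works the perturbation may point in any direction. Control through one parameter goes back to Ott, Grebogi and Yorke \cite{OGY}, and was combined with pole placement in \cite{RGOD}. That method stabilizes a periodic orbit, and so removes the chaos. We do not know of an earlier description of the statistics that one actuator can produce while the attractor stays hyperbolic.

We borrow several ideas. The form of the response formula is due to Ni and Ni--Tong \cite{Ni,NT}. Slowing down a periodic orbit is Katok's construction \cite{Kat}, and Hu and Young \cite{HY} showed that a neutral point can capture the statistics. The genericity argument is in the spirit of the periodic obstructions to smoothness of invariant bundles \cite{Has} and of the twisting condition of \cite{BV}.

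\subsection{Main results}\hfill\vspace{0.1in}

Let $f$ be a $C^\infty$ diffeomorphism of a closed connected manifold $\cM$ of dimension $M$. Let $U$ be an open set with $f(\overline U)\subset U$, such that $K=\bigcap_{n\ge0}f^n(U)$ is a topologically mixing hyperbolic set with unstable dimension $u\ge1$. Its physical (SRB) measure is $\mu$. These assumptions hold throughout, and smooth means $C^\infty$.

The control enters through a smooth map $F:\cM\times\R\to\cM$ with $F(\cdot,0)=f$. A \emph{feedback} is a function $a\in C^\infty(\cM)$; it may depend on the whole state. The controlled map $f_a$ and the \emph{actuator} $B$, a vector field, are defined by
\[
f_a(x):=F(x,a(x)),\qquad B(f(x)):=\partial_wF(x,w)\big|_{w=0}.
\]
We write $\mu_a$ for the physical measure of $f_a$ in $U$, when it exists, and
\[
R_\Phi(a):=\frac{d}{d\gamma}\mu_{\gamma a}(\Phi)\Big|_{\gamma=0}.
\]
The \emph{rank condition} asks that the vector fields $f^n_*B$, $n\in\Z$, span the tangent space at one point of $K$.

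Our first result (Theorem \ref{t:null}) says when $R_\Phi$ is null, for $\Phi\in C^3$. The two contributions to the response can never cancel for all feedbacks. Under the rank condition, and even under a weaker one, $R_\Phi=0$ if and only if there are a constant $c$ and $\psi\in C^1(\cM)$ such that
\[
\Phi=c+\psi-\psi\circ f\ \text{ to first order on }K,\qquad d\psi(B)=0\ \text{ on }K.
\]
Thus the only obstructions are balance laws in which the control does not appear. As a consequence, finitely many averages with a nondegenerate asymptotic covariance matrix can be adjusted independently (Corollary \ref{c:local}).

Our second result (Theorem \ref{t:generic}) says that, for $C^\infty$-generic $f$, the rank condition holds for \emph{every} actuator that is not identically zero on $K$. The order of the quantifiers matters, because in practice the actuator is given and cannot be put in general position.

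Our third result (Theorem \ref{t:global}) is global. For a continuous $\Phi:\cM\to\R^d$, define the rotation set
\[
\Rot(\Phi):=\{\nu(\Phi):\nu\text{ is an $f$-invariant probability on }K\}.
\]
Call $b\in\R^d$ \emph{reachable} if $\mu_a(\Phi)=b$ for feedbacks of arbitrarily small $C^0$ norm that keep the attractor hyperbolic and conjugate to $K$. Under the rank condition,
\[
\inte\Rot(\Phi)\ \subset\ \{\text{reachable values}\}\ \subset\ \Rot(\Phi).
\]
The upper bound holds for arbitrary $C^0$-small perturbations of $f$. So, up to boundary points, one actuator achieves as much as unrestricted perturbations do. Section \ref{s:examples} gives examples, and shows that the rank conditions cannot simply be dropped.

\section{Review on the response formula and the rank conditions}
\label{s:review}

Let $V^s$ and $V^u$ be the stable and unstable bundles, and write $X=X^s+X^u$ on $K$. A \emph{plaque} is a small open disc $W$ in an unstable manifold. Plaques lie in $K$. The conditional measure $\mu_W$ has a smooth positive density, which depends continuously on $W$. The support of $\mu$ is $K$.

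Let $\Phi\in C^3(\cM)$ and $\bar\Phi:=\Phi-\mu(\Phi)$. The physical average of $\Phi$ is $C^1$ along smooth finite-dimensional families through $f$. If $\partial_\gamma f_\gamma|_{\gamma=0}=X\circ f$, its derivative is \cite{Rue,Jia,Ni,NT}
\begin{equation}\label{e:formula}
\cR(X)=\mu(\omega(X))+\cR^u(X),\qquad
\cR^u(X):=-\sum_{n\in\Z}\mu(\bar\Phi\circ f^n\,\divu X).
\end{equation}
In particular $R_\Phi(a)=\cR((a\circ f^{-1})B)$.

The first term of \eqref{e:formula} is the shadowing contribution. The adjoint shadowing covector $\omega$ is the unique bounded covector field on $K$ with $\omega=f^*\omega+d\Phi$. It is H\"older continuous, and
\begin{equation}\label{e:omega}
\omega|_{V^s}=\sum_{n\ge0}d(\Phi\circ f^n)|_{V^s},\qquad
\omega|_{V^u}=-\sum_{n<0}d(\Phi\circ f^n)|_{V^u}.
\end{equation}

In the unstable contribution $\cR^u$, the function $\divu X$ is characterized by
\begin{equation}\label{e:div}
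\int_W\chi\,\divu X\,d\mu_W=-\int_Wd\chi(X^u)\,d\mu_W
\end{equation}
for all plaques $W$ and all $\chi\in C^1_c(W)$. By the equivariant divergence formula \cite{NT}, there is $\alpha>0$ such that $\divu X$, like $X^u$, is $\alpha$-H\"older on $K$ for every smooth $X$. It follows from \eqref{e:div} that $\divu X$ depends only on $X|_K$, that $\divu(\chi X)=\chi\divu X+d\chi(X^u)$, and that $\divu(f_*X)=(\divu X)\circ f^{-1}$. Hence
\begin{equation}\label{e:inv}
\cR^u(f_*X)=\cR^u(X).
\end{equation}

We use the following standard facts \cite{Bow,KH}; for the first see also \cite{BK}.
\begin{itemize}
\item[(F1)] There are $C$ and $\theta<1$ such that, for all plaques $W$ of a given size, all compactly supported $\varphi\in C^\alpha(W)$ and all $n\ge0$,
\[
\Big|\int_W\bar\Phi\circ f^n\,\varphi\,d\mu_W\Big|\le C\theta^n\|\varphi\|_{C^\alpha(W)}.
\]
\item[(F2)] Let $p\in K$ be fixed by $T=f^k$. For each small $\delta>0$, the measure of the Bowen ball $\{x:d(T^{-j}x,p)\le\delta,\ 0\le j\le n\}$ is comparable to $|\det DT|_{V^u_p}|^{-n}$, uniformly in $n$.
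\item[(F3)] The asymptotic variance $\sigma^2(\Phi):=\sum_{n\in\Z}\mu(\bar\Phi\cdot\bar\Phi\circ f^n)$ is zero if and only if $\Rot(\Phi)$ is a point. This happens if and only if $\bar\Phi=\psi-\psi\circ f$ on $K$ with $\psi$ H\"older.
\item[(F4)] Fix an open set $\cO$ meeting $K$ and an integer $k_0$. The measures on periodic orbits that meet $\cO$ and have minimal period above $k_0$ are dense among the invariant probabilities on $K$.
\end{itemize}
To get (F4), apply Sigmund's density theorem \cite{Sig} to the fully supported measures $(1-\eps)\nu+\eps\mu$.

\begin{definition}[Rank conditions]
Put $B_n:=f^n_*B$ and $\cC_x:=\operatorname{span}\{B_n(x):n\in\Z\}$. The \emph{rank condition} holds if $\cC_x=T_x\cM$ for some $x\in K$. The \emph{unstable rank condition} holds if $\cC_x+V^s_x=T_x\cM$ for some $x\in K$.
\end{definition}

We have $Df\,\cC_x=\cC_{f(x)}$. The set of points where either equality holds is therefore invariant and open in $K$, hence dense if it is nonempty.

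Let $r:=\max_{x\in K}\dim\cC_x$. We call an open set $\cO\subset\cM$ \emph{framed} if it meets $K$ and there are $n_1<\dots<n_r$ such that $B_{n_1},\dots,B_{n_r}$ are independent at every point of $\cO$. These fields then span $\cC_x$ for $x\in\cO\cap K$. The framed sets cover an open dense subset of $K$. Replacing $\cO$ by an iterate, we can arrange that $n_1=0$.

\section{Vanishing of the linear response operator}

In this section we determine the observables that no feedback can move to first order.

\begin{theorem}\label{t:null}
Let $\Phi\in C^3(\cM)$. If $R_\Phi=0$, then $\omega(B)=0$ on $K$. Under the unstable rank condition, the following are equivalent.
\begin{itemize}
\item[(a)] $R_\Phi(a)=0$ for every feedback $a$.
\item[(b)] $\sigma^2(\Phi)=0$, and $\omega(B)=0$ on $K$.
\item[(c)] There are $c\in\R$ and $\psi\in C^1(\cM)$ such that $\Phi-c-\psi+\psi\circ f$ and its differential vanish on $K$, and $d\psi(B)=0$ on $K$.
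\end{itemize}
\end{theorem}

\begin{remark*}
Under a perturbation $X$, a periodic orbit $(p_j)$ moves with velocities $v_j=Df\,v_{j-1}+X(p_j)$, so $\sum_jd\Phi(v_j)=\sum_j\omega(X)(p_j)$. Hence, with no rank condition at all, if some feedback moves the average of $\Phi$ on one periodic orbit to first order, then some feedback moves its physical average. Periodic orbits have been used numerically to estimate such sensitivities \cite{Las}.
\end{remark*}

\subsection{Separating the two contributions}\hfill\vspace{0.1in}

\begin{lemma}\label{l:separate}
If $R_\Phi=0$, then $\omega(B)=0$ on $K$, and $\cR^u(aB_n)=0$ for all smooth $a$ and all $n\in\Z$.
\end{lemma}

\begin{proof}
Put $\beta_n:=\omega(B)\circ f^{-n}$. By \eqref{e:formula}, $\cR^u(aB)=-\mu(a\beta_0)$ for all $a$. Since $aB_n=f^n_*((a\circ f^n)B)$, equation \eqref{e:inv} gives
\begin{equation}\label{e:beta}
\cR^u(aB_n)=-\mu(a\beta_n).
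\end{equation}
It remains to prove $\beta_0=0$.

Let $\cO$ be framed, and fix $n$. Let $\sum_ic_iB_{n_i}$ be the orthogonal projection of $B_n$ on the span of the frame. The $c_i$ are smooth on $\cO$, and the projection equals $B_n$ on $\cO\cap K$. Since $\cR^u(X)$ depends only on $X|_K$, \eqref{e:beta} gives $\mu(a\beta_n)=\sum_i\mu(ac_i\beta_{n_i})$ for all $a\in C_c^\infty(\cO)$. So $\beta_n=\sum_ic_i\beta_{n_i}$ on $\cO\cap K$. In other words, for each $x\in\cO\cap K$ there is a linear form $\beta$ on $\cC_x$ such that $\beta(B_n(x))=\beta_n(x)$ for all $n$.

Suppose that $f^k(x)=x$. Then $Df^kB_n(x)=B_{n+k}(x)$ and $\beta_{n+k}(x)=\beta_n(x)$, so $\beta\circ(Df^k-I)=0$ on $\cC_x$. By hyperbolicity $Df^k-I$ is an automorphism of $\cC_x$. Hence $\beta=0$, and $\beta_0(x)=0$. Such periodic points are dense in $K$, and $\beta_0$ is continuous.
\end{proof}

\subsection{Isolating one unstable manifold}\hfill\vspace{0.1in}

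If $X|_W$ has compact support in the plaque $W$, set
\[
\ell_W(X):=\sum_{n\in\Z}\int_W\bar\Phi\circ f^n\,\divu X\,d\mu_W .
\]
The terms with $n\ge0$ are controlled by (F1). For $n<0$, the function $\divu X$ has mean zero on $W$, and $\Phi\circ f^n$ has exponentially small oscillation there. So the series converges uniformly in $W$, and
\begin{equation}\label{e:ell}
|\ell_W(X)|\le C\|\divu X\|_{C^\alpha(W)}.
\end{equation}

We would like to test $\cR^u$ against functions that are constant on plaques. These are not smooth in general. Near a periodic point, the dynamics provides a substitute.

\begin{lemma}\label{l:isolate}
Let $p\in K$ be periodic, and let $X$ be a smooth vector field supported in a sufficiently small ball about $p$. If $\cR^u(\chi X)=0$ for every smooth function $\chi$, then $\ell_{W_p}(X)=0$, where $W_p$ is the plaque through $p$.
\end{lemma}

\begin{proof}
Let $T=f^k$ fix $p$, and take a small $\delta$. Choose a neighborhood $\Pi$ of $p$ in $K$, of diameter much smaller than $\delta$, which is the union of a continuous family of plaques $W_y\ni y$, with $y\in W^s_{loc}(p)\cap\Pi$. We require that $K\cap\operatorname{supp}X$ lie in the interior of $\Pi$. Disintegrating $\mu|_\Pi=\int\mu_{W_y}\,d\hat\mu(y)$, we have
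\begin{equation}\label{e:disint}
\int\ell_{W_y}(\chi X)\,d\hat\mu(y)=0\qquad\text{for every smooth }\chi .
\end{equation}

Take $0\le\chi\le1$ supported in the $\delta$-ball about $p$, and equal to $1$ on the $\delta/2$-ball. Put
\[
\chi_n:=\prod_{j=0}^n\chi\circ T^{-j}.
\]
If $x\in\Pi\cap\operatorname{supp}\chi_n$, then hyperbolicity of $p$ gives
\[
d(T^{-j}x,p)\le C\operatorname{diam}\Pi+C\theta^{n-j},\qquad 0\le j\le n,
\]
for some $\theta<1$. Thus all factors of $\chi_n$ equal $1$ near $x$, except those for which $n-j$ is below a fixed bound. The first two derivatives of $T^{-j}$ along plaques are $O(\theta^j)$. Hence
\[
\|\chi_n-\chi_n(y)\|_{C^2(W_y)}\le C\theta^n .
\]
Let $Y_n$ be the set of $y$ such that $\chi_n$ is not identically zero on $W_y$. By \eqref{e:ell}, \eqref{e:disint} and the product rule for $\divu$,
\[
\Big|\int\chi_n(y)\,\ell_{W_y}(X)\,d\hat\mu(y)\Big|\le C\theta^n\hat\mu(Y_n).
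\]

The plaques over $Y_n$ lie in the Bowen ball of radius $2\delta$. The plaques over $\{y:\chi_n(y)=1\}$ cover, in $K$, a Bowen ball of some fixed smaller radius. By (F2), $\hat\mu(Y_n)\le C\int\chi_n\,d\hat\mu$. The sets $Y_n$ shrink to $p$, and $y\mapsto\ell_{W_y}(X)$ is continuous. Divide by $\int\chi_n\,d\hat\mu$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:null}]
The first assertion is in Lemma \ref{l:separate}.

(a)$\Rightarrow$(b). We must show $\sigma^2(\Phi)=0$. Choose a framed set $\cO$ with $\cC_x+V^s_x=T_x\cM$ on $\cO\cap K$. At a periodic point $x\in\cO\cap K$, the space $\cC_x$ is invariant under a hyperbolic linear map. It is then the sum of its stable and unstable parts, so it contains $V^u_x$. By continuity, $V^u_x\subset\cC_x$ on all of $\cO\cap K$.

Let $p\in\cO\cap K$ have period $k$. Let $\tau$ be a probability on $W_p$ with a smooth density supported very near $p$. The measure $f^{-k}_*\tau-\tau$ has total mass zero. By the Poincar\'e lemma with compact supports, it equals $(\divu X)\mu_{W_p}$ for a smooth field $X$ on $W_p$, tangent to $W_p$ and supported near $p$. Write $X=\sum_ic_iB_{n_i}$ on $W_p$, and extend the $c_i$ to smooth functions on $\cM$ supported near $p$. Lemmas \ref{l:separate} and \ref{l:isolate} give $\ell_{W_p}(X)=0$.

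Put $s_n:=\tau(\bar\Phi\circ f^n)$. Then $s_n\to0$ as $n\to+\infty$ by (F1), while $s_n-\bar\Phi(f^np)\to0$ as $n\to-\infty$. The series telescopes:
\[
0=\ell_{W_p}(X)=\sum_{n\in\Z}(s_{n-k}-s_n)=\sum_{j=0}^{k-1}\bar\Phi(f^jp).
\]
So every periodic orbit through $\cO\cap K$ has average $\mu(\Phi)$. By (F4) and (F3), $\sigma^2(\Phi)=0$.

(b)$\Rightarrow$(a). If $\bar\Phi=\psi-\psi\circ f$ on $K$, the series defining $\cR^u$ telescopes, and its sum is zero by mixing. The shadowing contribution vanishes because $\omega(B)=0$.

(b)$\Rightarrow$(c). Let $\bar\Phi=\psi-\psi\circ f$ on $K$. For $x,y\in K$ on one local stable manifold, \eqref{e:omega} gives, in a chart,
\[
\psi(y)-\psi(x)=\sum_{n\ge0}\big(\Phi(f^ny)-\Phi(f^nx)\big)=\omega_x(y-x)+O(|y-x|^2).
\]
Negative iterates give the same expansion along unstable manifolds. Two nearby points $x,y\in K$ are joined, through a point of $K$, by a stable and an unstable arc of length $O(|y-x|)$. Therefore $\psi(y)-\psi(x)=\omega_x(y-x)+o(|y-x|)$, uniformly on $K$. By Whitney's extension theorem, $\psi$ has a $C^1$ extension with $d\psi=\omega$ on $K$. Now use $\omega=f^*\omega+d\Phi$.

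(c)$\Rightarrow$(b). We have $\sigma^2(\Phi)=0$ by (F3), and $d\psi=\omega$ on $K$ by the uniqueness of $\omega$.
\end{proof}

\subsection{The linear request problem and the optimal feedback}\hfill\vspace{0.1in}

\begin{corollary}\label{c:local}
Assume the unstable rank condition. Let $\Phi=(\Phi_1,\dots,\Phi_d)$ be $C^3$, with $\sigma^2(\lambda\cdot\Phi)>0$ for all $\lambda\in\R^d\setminus\{0\}$.
\begin{itemize}
\item[(i)] There are feedbacks $a_1,\dots,a_d$ such that $\gamma\mapsto\mu_{\sum\gamma_ia_i}(\Phi)$ is a $C^1$ diffeomorphism between neighborhoods of $0$ and $\mu(\Phi)$ in $\R^d$.
\item[(ii)] Let $\mathcal H$ be a Sobolev space $H^p(\cM)\subset C^3(\cM)$, and let $v_i\in\mathcal H$ represent $R_{\Phi_i}$. The matrix $G=(\langle v_i,v_j\rangle)$ is invertible. For $b\in\R^d$, the solution of $R_\Phi(a)=b$ of least norm is $\sum_i(G^{-1}b)_iv_i$.
\end{itemize}
\end{corollary}

\begin{proof}
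By Theorem \ref{t:null}, no $\lambda\ne0$ annihilates the image of $R_\Phi$. So $R_\Phi$ is onto $\R^d$, and (i) follows from the inverse function theorem. The $v_i$ exist because the response is bounded on $C^3$ \cite{GN}. They are independent because $R_\Phi$ is onto, and the solution of least norm lies in their span.
\end{proof}

\section{The rank condition for generic attractors}

For a given $f$, the rank condition holds for an open dense set of smooth actuators. Indeed, at a nonperiodic point $x$, the vectors $B_0(x),\dots,B_{M-1}(x)$ depend on the values of $B$ at distinct points. In this section we show that for most $f$ there are no exceptional actuators.

For $g$ near $f$, put $K_g:=\bigcap_{n\ge0}g^n(U)$. Let $\cU\subset\operatorname{Diff}^\infty(\cM)$ be a small $C^1$-open neighborhood of $f$, endowed with the $C^\infty$ topology. For $g\in\cU$ the sets $K_g$ are hyperbolic with uniform constants, and are conjugate to $K$ by maps that depend continuously on $g$.

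\begin{theorem}\label{t:generic}
For $g$ in a residual subset of $\cU$, every smooth vector field $B$ that is not identically zero on $K_g$ satisfies the rank condition for $g$.
\end{theorem}

\begin{remark*}
We may replace $F(x,w)$ by $F(x,\chi(x)w)$, where $\chi$ is a bump function. So, for a generic attractor, Corollary \ref{c:local}(i) and Theorem \ref{t:global} hold with feedbacks supported in any prescribed ball about a point $x\in K$ with $\partial_wF(x,0)\ne0$.
\end{remark*}

\begin{proof}
For a periodic point in $K_g$ with multipliers $\lambda_1,\dots,\lambda_M$, put
\[
\varrho:=\max_i\min(|\lambda_i|,|\lambda_i|^{-1})<1 .
\]
By uniform hyperbolicity, there is an integer $s\ge1$, independent of $g$ and of the point, such that
\begin{equation}\label{e:s}
\varrho^{s+1}<\min_{i,j}|\lambda_i/\lambda_j| .
\end{equation}

Fix a countable family of closed coordinate balls $D$ whose interiors form a basis of $\cM$. Let $\cU_D$ be the open set of $g\in\cU$ such that $K_g$ meets $\inte D$. Call a field $E$ of $r$-planes on $D$, with $0<r<M$, \emph{invariant} for $g$ if $Dg^nE_x=E_{g^nx}$ whenever $x$ and $g^nx$ lie in $K_g\cap\inte D$. Let $Z(D,r,N)$ be the set of $g\in\cU_D$ that have such a field with $C^{s+1}$ norm at most $N$.

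Suppose that $B$ is nonzero somewhere on $K_g$ and fails the rank condition. Then its frame on a framed set spans a smooth invariant field, so $g$ belongs to one of the countably many sets $Z(D,r,N)$. We show that these sets are nowhere dense. By the Arzel\`a--Ascoli theorem and the continuity of the conjugacies, each $g\in\cU_D\cap\overline{Z(D,r,N)}$ has an invariant field of class $C^{s,1}$. It is thus enough to approximate any $g\in\cU_D$ by a map with no such field.

\emph{The perturbation.} Take a periodic point $p\in K_g\cap\inte D$ of minimal period $k$. Put $T=g^k$ and $A=DT(p)$. After a small perturbation that preserves the orbit, we may assume that $\prod_i\lambda_i^{m_i}\ne1$ for all $m\in\Z^M\setminus\{0\}$, because each such relation confines $A$ to a proper algebraic set. In particular $A$ has simple spectrum, and so finitely many invariant subspaces. By Sternberg's theorem \cite{Ste}, $T=A$ in a smooth chart about $p$.

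Take $y\in W^u(p)\cap W^s(p)$, $y\ne p$, and a closed ball about $y$ that misses the rest of the closure of its orbit. Shrink the chart so that it lies in $\inte D$, and so that it and its first $k$ images miss this ball. Choose $m$ such that $T^ny$ lies in the chart for all $|n|\ge m$. Put $y_\pm=T^{\pm m}y$, and let $\Theta$ be the matrix of $DT^{2m}(y_-)$ in the chart. By composing $g$ with a diffeomorphism that is supported in the ball and fixes $y$, we can replace $\Theta$ by any nearby matrix. So we may assume that $\Theta$ preserves no proper nonzero $A$-invariant subspace.

\emph{The perturbed map has no invariant field.} Suppose that $E$ is one, of class $C^{s,1}$. The space $E_p$ is $A$-invariant. For $z$ near $p$, write $E_z$ as the graph of a linear map $G(z)$ from $E_p$ to its $A$-invariant complement. Let $z$ be a far forward $T$-iterate of $y_+$. In complex eigenbases, invariance reads
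\[
G_{ij}(A^nz)=(\lambda_i/\lambda_j)^nG_{ij}(z),\qquad n\ge0,
\]
where $i\ne j$. On the other hand, Taylor's formula gives
\[
G_{ij}(A^nz)=\sum_{\mathbf n\in\Z_{\ge0}^M,\ |\mathbf n|\le s}c_{\mathbf n}(\lambda^{\mathbf n})^n+O(\varrho^{(s+1)n}).
\]
Let $\mathsf S$ be the shift on sequences. Applying $\prod_{\mathbf n}(\mathsf S-\lambda^{\mathbf n})$ to both expressions, we get
\[
G_{ij}(z)\,(\lambda_i/\lambda_j)^n\prod_{\mathbf n}(\lambda_i/\lambda_j-\lambda^{\mathbf n})=O(\varrho^{(s+1)n}).
\]
The product is nonzero, so \eqref{e:s} forces $G(z)=0$. Hence $E_{y_+}=E_p$ in the chart. The same argument for $A^{-1}$ gives $E_{y_-}=E_p$. Then $\Theta E_p=E_p$, a contradiction.
\end{proof}

\section{Existence of feedbacks with prescribed averages}

\begin{definition}[Admissible feedback]
A feedback $a$ is \emph{$\eps$-admissible} if $\|a\|_{C^0}<\eps$, the map $f_a$ is a diffeomorphism with $f_a(\overline U)\subset U$, the set $K_{f_a}$ is hyperbolic, and $f_a|_{K_{f_a}}$ is conjugate to $f|_K$ by a homeomorphism that moves points by less than $\eps$.
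\end{definition}

For such a feedback $K_{f_a}$ is a mixing hyperbolic attractor. So $\mu_a$ describes the time averages of Lebesgue almost every point of $U$.

\begin{theorem}\label{t:global}
Assume the rank condition.
\begin{itemize}
\item[(i)] Let $\Phi:\cM\to\R^d$ be continuous and $b\in\inte\Rot(\Phi)$. For every $\eps>0$ there is an $\eps$-admissible feedback $a$ with $\mu_a(\Phi)=b$.
\item[(ii)] The weak limits of measures $\mu_{a_n}$, where $a_n$ is $\eps_n$-admissible and $\eps_n\to0$, are exactly the $f$-invariant probabilities on $K$.
\end{itemize}
\end{theorem}

\begin{remark*}
The derivative of $a$ cannot be made small as well, since $\mu_a\to\mu$ when $a\to0$ in $C^1$. The hyperbolicity constants of $f_a$ depend on $b$ and $\eps$.
\end{remark*}

The plan is to choose $d+1$ periodic orbits whose averages surround $b$, and to use the actuator to make them almost neutral in all unstable directions. The physical measure then concentrates near them. A degree argument adjusts their weights.

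\subsection{Quadratic forms and continuation}\label{s:forms}\hfill\vspace{0.1in}

A \emph{Lyapunov form} for a diffeomorphism $g$, on a compact set $N\supset g(N)$, is a continuous field $q$ of nondegenerate quadratic forms with $u$ positive squares, such that
\[
q(Dg\,v)>q(v)\qquad\text{for all nonzero }v\in T_N\cM .
\]
If there is one, every compact invariant subset of $N$ is hyperbolic \cite{Lew}. The map $f$ has a Lyapunov form $q^0$ on $N:=f^n(\overline U)$ for large $n$: extend $|v^u|^2-|v^s|^2$, computed in an adapted metric. We fix this $N$.

Let $g$ be a diffeomorphism that is $C^0$-close to $f$. Then $g(\overline U)\subset U$, $g(N)\subset N$, and $K_g$ lies in a small neighborhood of $K$. Each orbit in $K_g$ is shadowed by a unique orbit in $K$. This defines a semiconjugacy $\pi_g:K_g\to K$, close to the inclusion. By uniqueness, $\pi_g(x)$ is jointly continuous in $(g,x)$.

Suppose that $g_s$ is a $C^1$-continuous path of such maps, that $g_0=f$, and that every $K_{g_s}$ is hyperbolic. Then \emph{every $\pi_{g_s}$ is a conjugacy}. Indeed, for $s'$ near $s$, structural stability gives a conjugacy $h:K_{g_s}\to K_{g_{s'}}$ close to the inclusion, and expansiveness gives $\pi_{g_{s'}}\circ h=\pi_{g_s}$. So the property is open and closed in $s$.

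We also recall that a local diffeomorphism of $\cM$ homotopic to $f$ is a covering with one sheet, hence a diffeomorphism.

\subsection{Moving the multipliers of a periodic orbit}\hfill\vspace{0.1in}

Fix a framed set $\cO$ with indices $0=n_1<\dots<n_M$. Let $p\in\cO\cap K$ have minimal period $k>n_M$, and put $p_j=f^j(p)$. A \emph{gain} is a family $L=(L_j)_{0\le j<k}$ of covectors $L_j\in T^*_{p_j}\cM$. Put
\[
A_j(L):=Df(p_j)+B(p_{j+1})\otimes L_j,\qquad A(L):=A_{k-1}(L)\cdots A_0(L).
\]
If $a(p_j)=0$ and $da(p_j)=L_j$, then $Df_a(p_j)=A_j(L)$. We call $L$ \emph{hyperbolic} if $A(L)$ is invertible and has no eigenvalue of modulus one.

For every gain $L$,
\begin{equation}\label{e:span}
\text{the vectors }A_{k-1}(L)\cdots A_{j+1}(L)B(p_{j+1}),\quad 0\le j<k,\quad\text{span }T_p\cM .
\end{equation}
For $L=0$ these vectors are $B_0(p),\dots,B_{k-1}(p)$, which include the frame. In general their span is the set of endpoints $v_k$ of the system $v_{j+1}=A_j(L)v_j+w_jB(p_{j+1})$, $v_0=0$. The substitution $w_j\mapsto w_j-L_jv_j$ shows that this set does not depend on $L$.

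\begin{lemma}\label{l:poles}
There are $\eta_0>0$, $\kappa<1$, gains $L^\eta$, and bases of the spaces $T_{p_j}\cM$, with the gains and the bases continuous in $\eta\in[0,\eta_0]$, such that in these bases
\[
A_j(L^\eta)=\begin{pmatrix}(1+\eta)Q_j&0\\0&P_j\end{pmatrix}.
\]
Here $Q_j$ is orthogonal of size $u$, $P_j$ is invertible with $\|P_j\|\le\kappa$, and both are independent of $\eta$. For $\eta>0$, a smooth path of hyperbolic gains joins $0$ to $L^\eta$.
\end{lemma}

\begin{proof}
The derivative of $L\mapsto A(L)$ at $0$ is
\[
L\mapsto\sum_jB_{k-1-j}(p)\otimes\big(L_j\,Df^j(p)\big),
\]
which is onto by \eqref{e:span}. Since $B(p)\ne0$, there is a small gain $L'$ such that $A(L')$ has simple spectrum and has $B(p)$ as a cyclic vector.

Changing only the last covector of $L'$ replaces $A(L')$ by $A(L')+B(p)\otimes l$, where $l$ is an arbitrary covector. By the pole placement theorem \cite{Son}, the map from $l$ to the characteristic polynomial is an affine bijection onto the real monic polynomials of degree $M$. So any path of such polynomials is realized by a path of gains.

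Keep the stable roots fixed, and move the unstable ones outside the closed unit disc as follows. Merge real roots of equal sign in pairs and push them off the real axis, until at most one of each sign is left. Then bring the roots to $(1+\eta)^k\zeta_1,\dots,(1+\eta)^k\zeta_u$, where the $\zeta_i$ are distinct points of the unit circle. This defines $L^\eta$, also for $\eta=0$. The path can be smoothed, because the hyperbolic gains form an open set.

The spectrum of $A(L^\eta)$ is simple for $\eta\in[0,\eta_0]$. So, in a basis that depends continuously on $\eta$, it has the form $\operatorname{diag}((1+\eta)^kQ,P)$, with $Q$ orthogonal and $\|P\|=:\kappa^k<1$. Transport this basis to $p_1,\dots,p_{k-1}$. At each step divide the first $u$ vectors by $1+\eta$, and the others by $\kappa$.
\end{proof}

Now fix finitely many distinct orbits $\Gamma_0,\dots,\Gamma_d$ of this kind. We make the same construction near each of them, and omit the index of the orbit when we can. In the bases above we write $v=(v',v'')\in\R^u\times\R^{M-u}$, and we call $|v'|^2-|v''|^2$ the \emph{standard form}. The gains $L^\eta$ may be very large, but they can be installed by a feedback of small amplitude.

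\begin{lemma}\label{l:install}
Fix $\eta\in(0,\eta_0]$ and $\eps>0$. There is an $\eps$-admissible feedback $\hat a$ with $\hat a(p_j)=0$ and $d\hat a(p_j)=L^\eta_j$. The map $\hat f:=f_{\hat a}$ has a Lyapunov form $\hat q$ on $N$ which is standard at each $p_j$, and it is joined to $f$ by a path as in Section \ref{s:forms}.
\end{lemma}

\begin{proof}
Let $L(s)$, $0\le s\le1$, be the path from $0$ to $L^\eta$. For each $s$, consider the families $(q_j)$ of quadratic forms on the spaces $T_{p_j}\cM$ such that $q_{j+1}\circ A_j(L(s))-q_j$ is positive definite for all $j$. By hyperbolicity they form a nonempty convex set, and the condition is open in $s$. Such forms are positive on the unstable space and negative on the stable space, so they are nondegenerate with $u$ positive squares. A partition of unity gives a continuous choice $q_j(s)$, with $q_j(0)=q^0(p_j)$ and $q_j(1)$ standard.

Fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$, in a chart $z$ centered at $p_j$, put
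\[
s(z):=\vartheta\Big(\frac{\log|z|}{\log\delta}\Big),\qquad
\hat a(z):=L_j(s(z))z,\qquad
\hat q(z):=q_j(s(z))+q^0(z)-q^0(p_j).
\]
For $|z|\ge\delta$ these are $0$, $0$ and $q^0$, and we extend them by these values.

We have $|z|\,|ds(z)|\le C/|\log\delta|$. Hence, as $\delta\to0$, we have $\|\hat a\|_{C^0}=O(\delta)$ and, uniformly for $|z|\le C\delta$,
\[
D\hat f(z)=A_j(L(s(z)))+o(1).
\]
Also $|\hat f(z)|$ is comparable to $|z|$, so $s(\hat f(z))=s(z)+o(1)$. For small $\delta$, it follows that $D\hat f$ is invertible and increases $\hat q$ at these points. At the other points of $N$, the function $s$ vanishes both at the point and at its image, so nothing has changed. The same estimates hold uniformly when $s(z)$ is multiplied by a constant in $[0,1]$. This gives the path, and Section \ref{s:forms} gives admissibility.
\end{proof}

\subsection{Slowing down the orbits}\hfill\vspace{0.1in}

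We first describe model maps $g_t$, and then realize them by feedback. The parameters are chosen in this order: a small $\eta$, then $\hat a$, and finally a radius $\rho$ that is small in terms of both.

Take smooth charts $z=(x,y)\in\R^u\times\R^{M-u}$ at the points $p_j$, tangent to the bases of Lemma \ref{l:poles}, in which the local stable manifold of $p_j$ for $\hat f$ is $\{x=0\}$. Write $A_j=A_j(L^\eta)$. In these charts $\hat f(z)=A_jz+E_j(z)$, where $E_j(z)=O(|z|^2)$ and the first component of $E_j(0,y)$ is zero.

For $t=(t_0,\dots,t_d)\in[0,1]^{d+1}$, define near $p_j\in\Gamma_i$
\begin{equation}\label{e:model}
\begin{split}
g_t(z)&:=\Big(\big(1+\eta\,\xi(|z|/\rho)\big)Q_jx,\ P_jy\Big)+\vartheta\Big(\frac{|z|}{2\rho}\Big)E_j(z),\\
\xi&:=t_i+(1-t_i)\vartheta^2 .
\end{split}
\end{equation}
This equals $\hat f$ for $|z|\ge4\rho$, and we put $g_t=\hat f$ elsewhere. Let $S_i$ be the union of the balls $|z|\le2\rho$ along $\Gamma_i$, and let $S=\bigcup_iS_i$. Let $q$ be the standard form for $|z|\le4\rho$, let it be $\hat q$ outside the balls $|z|\le8\rho$, and interpolate convexly in between. Then $q\to\hat q$ uniformly as $\rho\to0$.

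\begin{lemma}\label{l:model}
If $\eta$ and then $\rho$ are small, each $g_t$ is a diffeomorphism. There is $c>0$, independent of $\rho$ and $t$, such that
\begin{equation}\label{e:monotone}
q(Dg_tv)-q(v)\ge
\begin{cases}
c|v|^2&\text{on }N\setminus S,\\
\eta t_i|v'|^2+c|v''|^2&\text{on }S_i .
\end{cases}
\end{equation}
If all $t_i$ are positive, then $K_{g_t}$ is hyperbolic and $\pi_{g_t}$ is a conjugacy.
\end{lemma}

\begin{proof}
Outside $S$, the map $g_t$ is $O(\rho)$-close to $\hat f$ in $C^1$. This gives the first inequality.

On $S_i$ the last term of \eqref{e:model} vanishes, and $Dg_tv=(Q_j(Jv'+J'v''),P_jv'')$, where
\[
J=(1+\eta\xi)I+\frac{\eta\,\xi'}{\rho|z|}\,xx^{T},\qquad
J'=\frac{\eta\,\xi'}{\rho|z|}\,xy^{T}.
\]
Since $0\le\xi'\le C\sqrt\xi$, the symmetric matrix $J$ satisfies $1+\eta\xi\le J\le C$, and $\|J'\|\le C\eta\sqrt\xi$. Thus $Dg_t$ is invertible, and
\[
|Jv'+J'v''|^2\ge(1+2\eta\xi)|v'|^2-C\eta\sqrt\xi\,|v'||v''|
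\ge(1+\eta\xi)|v'|^2-C'\eta|v''|^2 .
\]
The constants depend only on $\vartheta$. The form $q$ is standard at $z$ and at $g_t(z)$. As $\xi\ge t_i$ and $\|P_j\|\le\kappa$, the second inequality holds once $C'\eta<1-\kappa^2$.

For the last assertion, continue the path of Lemma \ref{l:install}. Go from $\hat f$ to the $C^1$-close map $g_{(1,\dots,1)}$ by linear interpolation in the charts, and then vary $t$ in $(0,1]^{d+1}$. Along the way $q$ is a Lyapunov form.
\end{proof}

The maps $g_t$ differ from $\hat f$ in all directions, while we have only one actuator. A change of coordinates reconciles the two.

\begin{lemma}\label{l:realize}
If $\eta$ and then $\rho$ are small, there are feedbacks $a_t$ and smooth diffeomorphisms $H_t$, continuous in $t$ for the $C^\infty$ topology, such that
\[
f_{a_t}\circ H_t=H_t\circ g_t .
\]
Moreover $\|a_t-\hat a\|_{C^0}=O(\rho)$, and $H_t$ is supported in disjoint balls of radius $O(\rho)$ about the points of the $\Gamma_i$.
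\end{lemma}

\begin{proof}
In this proof the constants do not depend on $t$ or $\eta$, provided that $\rho$ is small in terms of $\eta$ and $\hat a$. This is possible because the first derivatives at the points $p_j$ depend continuously on $\eta\in[0,\eta_0]$.

Let $\Omega$ be the ball $|z|<C_1\rho$ about $p_0$. Take $C_1$ so large that $\hat f^j(\frac12\Omega)$ contains the ball $|z|\le4\rho$ about $p_j$, for $0\le j<k$. The sets $\Omega_j:=\hat f^j(\Omega)$, $0\le j<k$, are disjoint. On $\Omega\setminus\frac12\Omega$ we have $g_t^j=\hat f^j$ for $j\le k$, and therefore $g_t^j(\Omega)=\Omega_j$. The difference
\[
e(z):=g_t^k(z)-\hat f^k(z)
\]
vanishes on $\Omega\setminus\frac12\Omega$, and satisfies $|e|\le C\eta\rho$ and $|De|\le C\eta$ on $\Omega$.

For $w\in\R^k$, define $z_j(z,w)$ by
\[
z_0=z,\qquad z_{j+1}=F\big(z_j,\hat a(z_j)+w_j\big).
\]
By \eqref{e:span}, $\partial_wz_k(0,0)$ is onto, with a right inverse bounded uniformly in $\eta$. The implicit function theorem gives a smooth $w(z)$ on $\Omega$, vanishing where $e$ does, such that
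\[
z_k(z,w(z))=\hat f^k(z)+e(z)=g_t^k(z),\qquad |w|\le C\eta\rho,\qquad|Dw|\le C\eta .
\]
Put $Z_j(z):=z_j(z,w(z))$. Then $DZ_j=A_{j-1}\cdots A_0+O(\eta)$ on the convex set $\Omega$, so $Z_j$ is an embedding if $\eta$ is small. It agrees with $\hat f^j$ near $\partial\Omega$, so its image is $\Omega_j$. Define
\[
a_t:=\hat a+w_j\circ Z_j^{-1},\qquad H_t:=Z_j\circ g_t^{-j}\qquad\text{on }\Omega_j,\quad0\le j<k,
\]
and put $a_t=\hat a$, $H_t=\mathrm{id}$ elsewhere.

By construction $f_{a_t}\circ Z_j=Z_{j+1}$. This gives the conjugacy equation on $\Omega_j$ for $j<k-1$. It gives it on $\Omega_{k-1}$ too, because $Z_k=g_t^k$ and $H_t=\mathrm{id}$ near $p_0$. At any other point $f_{a_t}=\hat f=g_t$, and $H_t$ fixes both the point and its image.
\end{proof}

\subsection{Concentration of the physical measure}\hfill\vspace{0.1in}

For $t\in(0,1]^{d+1}$, let $m_t$ be the physical measure of $g_t$. It depends continuously on $t$, and $\mu_{a_t}=(H_t)_*m_t$.

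We use the following theorem of Ledrappier and Young \cite[Theorem A and Corollary 6.1.4]{LY}. Suppose that an invariant measure of a $C^2$ diffeomorphism satisfies the entropy formula, that is, its entropy equals the integral of the sum of its positive exponents. Then its conditional measures on unstable manifolds are absolutely continuous, with positive densities.

\begin{lemma}\label{l:concentrate}
Let $\rho$ be small. Suppose that $t^n\in(0,1]^{d+1}$ converges to $t$, with $\min_it_i=0$, and that $m_{t^n}\to\nu$ weakly. Then $\nu$ is a convex combination of $g_t$-invariant probabilities, each carried by a set $S_i$ with $t_i=0$.
\end{lemma}

\begin{proof}
Put $g=g_t$ and $g_n=g_{t^n}$. The measure $\nu$ is $g$-invariant and carried by $K_g$.

\emph{The entropy formula.} On $S$ we have $|v|^2=q(v)+2|v''|^2$. So \eqref{e:monotone} gives $c_1>0$, independent of $\rho$ and $t$, such that on $N$
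\begin{equation}\label{e:cone}
q(v)\ge0\quad\Longrightarrow\quad q(Dg\,v)\ge c_1|Dg\,v|^2 .
\end{equation}
The cone $\{q\ge0\}$ is thus strictly invariant, and $K_g$ has a dominated splitting $E^+\oplus E^-$ with $\dim E^+=u$. The form $q$ is positive on $E^+$ and negative on $E^-$. By \eqref{e:monotone}, $E^-$ is uniformly contracted. On $E^+$, the norm $\sqrt q$ never decreases, and it grows by a definite factor at each point outside $S$.

The space $E^+$ is the only $u$-plane whose backward iterates all stay in the cone. Hence the unstable bundles of the $g_n$ converge to $E^+$. The entropy formula for $m_{t^n}$ then gives
\[
h(g_n,m_{t^n})\longrightarrow\int\log|\det Dg|_{E^+}|\,d\nu .
\]
The maps $\pi_{g_n}$ are conjugacies, and $(\pi_{g_n})_*m_{t^n}\to(\pi_g)_*\nu$. Entropy is upper semicontinuous for the expansive map $f|_K$. Therefore
\[
h(g,\nu)\ge h(f,(\pi_g)_*\nu)\ge\int\log|\det Dg|_{E^+}|\,d\nu .
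\]
By Ruelle's inequality, almost every ergodic component $m$ of $\nu$ satisfies the entropy formula. Fix such a component.

\emph{Components carried by $S$.} If $m(S)=1$, then $m(S_i)=1$ for one $i$, by ergodicity. Suppose that $t_i>0$. By \eqref{e:model}, the only full orbit in $S_i$ is $\Gamma_i$. It has zero entropy and positive exponents, which contradicts the entropy formula. So $t_i=0$. It remains to exclude the case $m(S)<1$.

\emph{Large discs in the support.} Suppose that $m(S)<1$. Then all exponents of $m$ on $E^+$ are positive. By the theorem of Ledrappier and Young, $m$-almost every point $z$ is the center of a $u$-dimensional disc $D\subset\operatorname{supp}m$ tangent to $E^+$ at $z$. Shrink $D$ so that it is tangent to the cone. We may assume that the orbit of $z$ returns infinitely often to a compact set disjoint from $S$.

Measure lengths in $g^nD$ by $\sqrt q$. By \eqref{e:cone}, they are comparable to Riemannian lengths. Let $r_n$ be the distance from $g^nz$ to the boundary of $g^nD$. By \eqref{e:monotone}, $r_n$ is nondecreasing. At each of the return times, every path from $g^nz$ to the boundary begins with an arc of length $\min(r_n,c_2)$ outside $S$, for a fixed $c_2>0$. At those times $r_{n+1}\ge r_n+c_3\min(r_n,c_2)$, with $c_3>0$. Hence $r_n\to\infty$.

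\emph{Large discs fall into a trap.} For each $i$, there are a compact subset $\Sigma_i$ of the stable manifold of $\Gamma_i$ for $\hat f$, and a neighborhood $\hat N$ of $K_{\hat f}$, with the following property. Every $u$-disc of inner radius at least $1$, centered in $\hat N$ and tangent to $\{\hat q\ge\frac12c_1|v|^2\}$, meets $\Sigma_i$. To see this, take a small chart about a point of $K_{\hat f}$, in which $\hat q$ is standard at the center. A disc as above, centered near that point, contains a graph over a ball of fixed radius in $\R^u$. Nearby local stable manifolds are graphs over a ball in $\R^{M-u}$. Both graphs have Lipschitz constant less than $1$, so they intersect. The stable manifold of $\Gamma_i$ is dense in $K_{\hat f}$, and by compactness finitely many of its local pieces suffice.

Neither $\Sigma_i$ nor $\hat N$ depends on $\rho$. For small $\rho$ we have $K_g\subset\hat N$, and \eqref{e:cone} shows that $g^nD$ meets $\Sigma_i$ for large $n$. Also, for small $\rho$, the forward $\hat f$-orbit of $\Sigma_i$ avoids the balls $|z|\le4\rho$ along the other orbits, and meets those along $\Gamma_i$ only in $\{x=0\}$. The map \eqref{e:model} preserves and contracts $\{x=0\}$. So every point of $\Sigma_i$ tends to $\Gamma_i$ under $g$ as well.

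Choose $i$ with $t_i=0$, and let $S_i^0$ be the union of the open balls $|z|<\rho$ along $\Gamma_i$. We have shown that $\operatorname{supp}m$ meets $S_i^0$, so $m(S_i^0)>0$. On this set $g(x,y)=(Q_jx,P_jy)$, so it is forward invariant. By ergodicity $m(S^0_i)=1$, which contradicts $m(S)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:global}]
(i) By (F4), choose orbits $\Gamma_0,\dots,\Gamma_d$ through $\cO$, with periods above $n_M$, whose averages $b_0,\dots,b_d$ are the vertices of a simplex containing $b$ in its interior. Let $3\eps_1$ be the distance from $b$ to the boundary of this simplex. Carry out the construction above, with $\hat a$ and $\rho$ so small that $a_t$ is $\eps$-admissible for every $t\in(0,1]^{d+1}$.

A $g_t$-invariant probability $m$ on $S_i$ gives equal mass to the balls that form $S_i$. So, for small $\rho$, we have $|m(\Phi\circ H_t)-b_i|<\eps_1$.

Let $\Delta$ be the standard simplex in $\R^{d+1}$. For $0<\tau<1$ and $s\in\Delta$, put
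\[
t(s):=(\tau^{s_0},\dots,\tau^{s_d}),\qquad\Psi(s):=\mu_{a_{t(s)}}(\Phi).
\]
The map $\Psi$ is continuous. We claim that, if $\tau$ is small, then for every $s\in\Delta$
\begin{equation}\label{e:face}
\operatorname{dist}\big(\Psi(s),\operatorname{conv}\{b_i:s_i>0\}\big)<2\eps_1 .
\end{equation}
Otherwise, take counterexamples $s^n$ with $\tau_n\to0$. After passing to a subsequence, the set $I=\{i:s^n_i>0\}$ is constant, and the parameters $t^n$ and the measures $m_{t^n}$ converge. We have $t^n_i=1$ for $i\notin I$, and $\min_it^n_i\le\tau_n^{1/(d+1)}\to0$. By Lemma \ref{l:concentrate}, the averages converge to a point within $\eps_1$ of $\operatorname{conv}\{b_i:i\in I\}$. This is a contradiction.

By \eqref{e:face}, the linear homotopy from $\Psi$ to the affine map $s\mapsto\sum_is_ib_i$ avoids $b$ on $\partial\Delta$. The affine map has degree $\pm1$ at $b$. Hence $\Psi(s)=b$ for some $s\in\Delta$.

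(ii) Since $f_{a_n}\to f$ uniformly, every limit of the $\mu_{a_n}$ is $f$-invariant and carried by $\overline U$, hence by $K$. Conversely, apply the construction to a single orbit $\Gamma_0$. By Lemma \ref{l:concentrate}, taking $\rho$ and then $t_0$ small brings $\mu_{a_t}$ as close as we wish to the invariant probability on $\Gamma_0$. By (F4), these probabilities are dense.
\end{proof}

\section{Examples}
\label{s:examples}

\subsection{Acting on one coordinate of a torus}\hfill\vspace{0.1in}

Let $A$ be a hyperbolic automorphism of $\mathbb T^M$ whose characteristic polynomial is irreducible over $\mathbb Q$. Let $F(x,w)=Ax+we_1$. The space $\cC$ is nonzero, rational and $A$-invariant, so it is $\R^M$, and the rank condition holds. In any dimension, feedbacks of small amplitude on the first coordinate therefore bring the physical measure close to any invariant measure of $A$, while the map remains Anosov.

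By Theorem \ref{t:null}, a $C^3$ observable has null response exactly when $\Phi=c+\psi-\psi\circ A$, with $\psi\in C^1$ independent of the first coordinate. In that case $\psi\circ f_a=\psi\circ A$, so the average of $\Phi$ equals $c$ for every feedback. In this example, what cannot be moved to first order cannot be moved at all.

\subsection{When the rank conditions fail}\hfill\vspace{0.1in}

Suppose that $f$ is a product and that the control acts only on the first factor. Then no feedback changes the average of an observable of the second factor, whatever its variance.

There is also an obstruction which does not need a factor. Let $F(x,w)=Ax+wB$, where $A$ is a hyperbolic toral automorphism and $B$ is a constant vector that fails the unstable rank condition. Every $Df_a$ preserves $\cC$, and acts as $A$ on $\R^M/\cC$. On this quotient $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$. By the entropy formula, $\mu_a$ has entropy at least $\log|\lambda|$ for every admissible $a$. Using the conjugacies and upper semicontinuity, the same bound holds for all the limits in Theorem \ref{t:global}(ii). So no periodic measure is such a limit.

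If $u=1$, the description of the null observables is complete. Indeed, the unstable rank condition then fails only if $B^u=0$ on $K$. In that case the unstable contribution vanishes, and $R_\Phi=0$ is equivalent to $\omega(B)=0$ on $K$. For $u\ge2$ we have not classified the null observables when the unstable rank condition fails, and we do not know whether that condition suffices in Theorem \ref{t:global}. By Theorem \ref{t:generic}, for actuators that do not vanish on the attractor, both questions concern only a meagre set of maps.

\end{document}
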